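# On Compact Formulations of the Cycle Polytope of a Regular Matroid

Claude

*Autonomous unpublished manuscript*

The size of linear extended formulations of cycle polytopes is studied. We prove that a minor-closed class of regular matroids, or of binary matroids with no $F_7^*$ minor, has formulations of polynomial size if and only if it contains none of four explicit classes. Each of the four requires size $2^{\Omega(\sqrt n)}$. For Eulerian subgraph polytopes the only obstruction is the class of apex graphs. We also prove that in an arbitrary minor-closed class of binary matroids, polynomial size survives the addition of one congruence exactly when the branch-width is bounded.

## 1. INTRODUCTION

Let $M$ be a binary matroid on a set $E$ of $n$ elements, with cycle space $Z(M)\subseteq\mathbb F_2^E$. We consider the polytope
$$P(M):=\operatorname{conv}Z(M)\subseteq\mathbb R^E.$$
For a graph $G$, $P(M(G))$ is the Eulerian subgraph polytope, which is isomorphic to every nonempty $T$-join polytope of $G$. The polytope $P(M(G)^*)$ is the cut polytope $\mathrm{CUT}(G)$.

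Barahona and Grötschel [6] determined by excluded minors when $P(M)$ is given by the bounds $0\le x_e\le1$ and the cocircuit inequalities. Their purpose was to solve problems such as spin glass ground states by linear programming. We ask when there is any small linear program for $P(M)$, additional variables being allowed.

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities describing a polyhedron that projects onto $P$. A class of matroids is *compact* if $\operatorname{xc}(P(M))$ is bounded on it by a polynomial in $n$. Four classes decide the question:

- $\mathcal A$: the matroids $M(G)$ with $G$ an *apex graph*, that is, $G-v$ is planar for some vertex $v$;
- $\mathcal N$: the matroids $M(G)^*$ such that $G-e$ is planar for some edge $e$;
- $\mathcal P$: the matroids $M(G)^*$ with $G$ projective-planar;
- $\mathcal F$: the matroids $M(G)^*$ such that $G$ has a vertex $z$ and a plane drawing in which each crossing involves exactly one edge at $z$, and each edge at $z$ is crossed at most once.

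Call a minor-closed class of binary matroids *decomposable* if its internally 4-connected members of sufficiently large branch-width are graphic or cographic. By Seymour's theorems [25], this holds for every minor-closed class of regular matroids, of binary matroids with no $F_7^*$ minor, and of binary matroids with no $F_7$ minor.

**(1.1) THEOREM.** *Let $\mathcal M$ be a decomposable minor-closed class of binary matroids.*

(a) *If $\mathcal M$ contains none of the classes $\mathcal A,\mathcal N,\mathcal P,\mathcal F$ entirely, then it is compact.*

(b) *Otherwise it has members with at most $n$ elements and $\operatorname{xc}(P(M))=2^{\Omega(\sqrt n)}$.*

(c) *If $\mathcal M$ omits some graphic and some cographic matroid, then $\operatorname{xc}(P(M))=2^{O(\sqrt n)}$ on $\mathcal M$.*

Our second theorem does not need decomposability. Let $\mathcal M^+$ consist of the matroids obtained by adding one row to a binary matrix that represents a member of $\mathcal M$.

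**(1.2) THEOREM.** *Let $\mathcal M$ be any minor-closed class of binary matroids. If it has bounded branch-width, then $\mathcal M^+$ is compact. Otherwise $\mathcal M^+$ requires size $2^{\Omega(\sqrt n)}$.*

Let us compare this with earlier work. Barahona [5] gave compact systems for planar graphs, and Gerards [13] for $T$-joins in graphs of bounded genus. Grötschel and Truemper [16] composed cycle polytopes along sums. Lower bounds for cut polytopes of complete graphs [10] and apex graphs [1, 3] concern NP-hard problems. The bounds for matchings [24] and for matchings with a parity constraint [17] concern complete and complete bipartite graphs.

In $\mathcal A$, $\mathcal N$ and $\mathcal P$, by contrast, the graphs are almost planar and optimization is easy. It reduces to matching in $\mathcal A$, and is polynomial for polynomially bounded integer weights in $\mathcal N$ and $\mathcal P$ [11]. The graphs defining $\mathcal N$ are toroidal, so Barahona's formulation of the planar cut polytope extends to no other closed surface.

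Section 2 reduces the problem to graphs. Sections 3 and 4 give the lower bounds, and Sections 5 and 6 the formulations. We assume familiarity with matroids and with tangles [23]. Sums of edge sets are taken modulo 2, and $\delta(W)$ is the cut determined by a vertex set $W$.

## 2. BASIC PROPERTIES AND THE REDUCTION TO GRAPHS

Passing to a face or an affine image does not increase $\operatorname{xc}$. Hence neither does taking a minor. The *switching* $x\mapsto x+a$ of zero-one vectors is the restriction of an affine isomorphism [6]. By [4], the convex hull of polytopes $P_i$ has extension complexity at most $\sum(\operatorname{xc}(P_i)+1)$.

We also use Yannakakis' theorem [27]. If $r=\operatorname{xc}(P)+1$, there are nonnegative numbers $\alpha_t(R),\beta_t(x)$ such that
$$R(x)=\sum_{t=1}^r\alpha_t(R)\beta_t(x)\tag{2.1}$$
for all vertices $x$ and all affine functions $R$ that are nonnegative on $P$.

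**(2.2) LEMMA.** *Let $P'$ be a polytope. For each $i$, let its vertices be partitioned into classes $j$ whose indicator functions $\lambda_{ij}$ are affine, and let polytopes $P_{ij}$ be given. Let $P$ be the convex hull of the points $(y,w_1,w_2,\dots)$, where $y$ is a vertex of $P'$ and $w_i\in P_{ij}$ for the class $j$ of $y$. Then*
$$\operatorname{xc}(P)\le\operatorname{xc}(P')+\sum_{i,j}(\operatorname{xc}(P_{ij})+1).$$

*Proof.* Use the system $y\in P'$, $w_i=\sum_jw_{ij}$, $w_{ij}\in\lambda_{ij}(y)P_{ij}$. Given a solution, choose a random vertex with mean $y$, and take $w_{ij}/\lambda_{ij}(y)$ when its $i$th class is $j$. This random point of $P$ has the given solution as its mean. ∎

We shall repeatedly meet recursions
$$\varphi(M)\le C\Big(n^C+\sum_i\varphi(M_i)\Big),\qquad n_i\le 3n/4,\quad\sum_i n_i\le Cn,\tag{2.3}$$
valid for large $n$, where $n_i$ is the size of $M_i$. Induction shows that such a function $\varphi$ is polynomially bounded.

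**(2.4) LEMMA.** *A class of binary matroids of bounded branch-width is compact. A decomposable class is compact if its graphic and cographic members form compact classes.*

*Proof.* Regard each element as a linear functional on $Z(M)$. These vectors represent $M^*$. For $K\subseteq E$ put $L_K:=\operatorname{span}K\cap\operatorname{span}(E\setminus K)$.

Given a partition of $E$, every linear relation among the spans of its parts involves only the spaces $L_K$. A cycle is therefore obtained by choosing a linear function on $\sum L_K$ and extending it independently to each part. The extensions to $K$ form a translate of $Z(M|K)$.

Suppose that $E$ has a partition into two sets of size at least $n/3$ with $\dim L_K$ bounded. Then (2.2), with $P'$ a simplex, gives (2.3). This proves the first assertion.

For the second we may assume that no such partition has $\dim L_K\le2$. Consider the partitions with $|K|<n/3$ and $\dim L_K\le2$ for all parts, such that $N:=\bigcup L_K\setminus\{0\}$ is isomorphic to a minor of $M^*$. The partition into singletons is one. Choose one with $|N|$ minimum.

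Suppose $N$ has a partition $(A,B)$ with $|A|,|B|\ge2^j$, where $L:=\operatorname{span}A\cap\operatorname{span}B$ has dimension $j\le2$. Take $j$ minimum. Then $A\cup L\setminus\{0\}$ and $B\cup L\setminus\{0\}$ are isomorphic to minors of $N$ [25, (2.6), (4.1)]. Each $L_K$ lies in $\operatorname{span}A$ or in $\operatorname{span}B$, and this divides the parts into two groups. One group, say that of $A$, has fewer than $n/3$ elements. Merging it into one part replaces $N$ by a subset of $B\cup L\setminus\{0\}$, contrary to minimality.

So $N$ is internally 4-connected. It is thus graphic, cographic, or of bounded branch-width. Apply (2.2) to $P'=P(N^*)$, classifying vertices by their values on $L_K$. The indicators are affine because every nonzero member of $L_K$ is a coordinate. We obtain (2.3). ∎

## 3. A METHOD FOR LOWER BOUNDS

Following Rothvoss [24], we compare slack entries with different numbers of violations. The use of mutual information for this purpose comes from [7, 14]. In an almost planar graph, distant violations can only be created by a long modification. We shall assemble this modification from local changes that a small factorization cannot detect.

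Let $Z=Z(M)$. A *$(k,d,p)$-scheme*, where $k\ge2$, consists of the following data.

- A graph of maximum degree at most $d$ on a set $I$ of *sites*. Closed neighbourhoods in it are written $N[\cdot]$.
- For each site, a set $S_i$ of at most $d$ values and a map $h_i$ on $S_i$. A *state* is an element $s\in\prod S_i$, and its *shape* is $h(s)=(h_i(s_i))_i$.
- A function $f_h:\mathbb F_2^E\to\mathbb R$ for each shape $h$.
- Sets $I_j\subseteq I$ for $j\in\mathbb Z_{2k+1}$, and a finite set of *initial configurations*. For each initial $c$ and each $j$, there are a configuration $c^j$ and a set $\gamma(c,j)\subseteq I_j$.
- A vector $z(b,s)\in\mathbb F_2^E$ for each configuration $b$ and state $s$.

For $x\in Z$ let $R(b,s,x)$ be the function $y\mapsto f_{h(s)}(y+x+z(b,s))$ on $Z$. We require four properties.

**(S1)** $R(b,s,x)$ is affine and nonnegative on $Z$. Its value at $x$ is $2k$ if $b$ is initial, and $k$ if $b=c^j$.

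**(S2)** Each coordinate of $z(b,\cdot)$ depends only on a clique of sites. If $h(s)=h(s')$, then $z(b,s)+z(b,s')\in Z$.

**(S3)** Fix $j$ and $b$. Among the $c$ with $c^j=b$, at most a fraction $p$ have a given site in $N[\gamma]$, where $\gamma=\gamma(c,j)$. For each such $c$ and each $s$, there is a vector $u=u(c,j,s)$, depending on $s$ only through $N[\gamma]$, such that
$$R(c,s,x+u)=R(b,s,x)\quad\text{for all }x\in Z.$$
Moreover, $u$ is a sum of vectors $z(b,s')+z(b,s'')$, where $s',s''$ agree with $s$ outside $\gamma$ and $h(s')=h(s'')$.

**(S4)** Let $l=j+k$. If $s'$ agrees with $s$ outside $I_j$, and $s''$ agrees with $s$ outside $I_l$ and has the shape of $s$, then
$$f_{h(s')}\big(z(c^j,s')+u(c,l,s)+z(c^l,s)+z(c^l,s'')\big)=0.$$

**(3.1) THEOREM.** *If $M$ has a $(k,d,p)$-scheme, then $\ln(\operatorname{xc}(P(M))+1)\ge\varepsilon/p$, where $\varepsilon>0$ depends only on $k$ and $d$.*

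*Proof.* Take the factorization (2.1) and put $\eta:=\sqrt{p\ln r}$. Implied constants depend only on $k$ and $d$.

For initial $c$, give $(c,s,x,t)$ the weight $\alpha_t(R(c,s,x))\beta_t(x)$, divided by the number of triples $(c,s,x)$. The total weight is $2k$. Call the quadruple *$j$-free* if there are $s',s''$ agreeing with $s$ outside $I_j$, with $h(s'')=h(s)$, such that
$$\alpha_t(R(c^j,s',x))>0,\qquad\beta_t\big(x+u(c,j,s)+z(c^j,s)+z(c^j,s'')\big)>0.$$
By (S4) and (2.1), no quadruple is both $j$-free and $(j+k)$-free. The pairs $\{j,j+k\}$ form a cycle of length $2k+1$. Hence a quadruple is free for at most $k$ indices.

We shall prove that the $j$-free quadruples have weight at least $k-O(\eta)$. Then $(2k+1)(k-O(\eta))\le2k^2$. So $\eta$ is bounded below, as required.

*Step 1: two random sets.* Mark the sites of $I_j$ independently and uniformly with $A$, $B$, or nothing. Let $\Omega_A^0$ consist of the sites marked $A$ with no neighbour marked $B$, and define $\Omega_B^0$ symmetrically.

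Any site $i\in I_j$ can be added to $\Omega_A^0$, without otherwise changing that set, by altering marks within distance two of $i$. Its conditional probability of membership, given the rest of the set, is thus at least some $q_0(d)>0$. Consequently, for $q\le q_0$, either set can be coupled to contain a random set with independent memberships of probability $q$.

*Step 2: averaging.* Choose $c,s,x$ uniformly. Put $b=c^j$, $\gamma=\gamma(c,j)$ and $a=x+z(b,s)$. Choose $t$ with probability $\alpha_t(R(b,s,x))\beta_t(x)/k$. Put $\Omega_A=\Omega_A^0\setminus N[\gamma]$ and $\Omega_B=\Omega_B^0\setminus N[\gamma]$. Write $\sigma,s_A,s_B$ for the restrictions of $s$ to $\gamma,\Omega_A,\Omega_B$. Let $w$ record $c$, the marks, the rest of $s$, and the shape on $\Omega_B$.

The three sets are pairwise nonadjacent. So, given $w$, (S2) allows us to write
$$z(b,s)=z_0(\sigma)+z_A(s_A)+z_B(s_B),\qquad z_B(s_B)\in Z.$$
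The vector $\rho:=x+z_B(s_B)$ is uniform in $Z$ and independent of $s$. The function $R(b,s,x)$ is determined by $h(s)$ and $a$, and hence by $w,\sigma,s_A,\rho$. Define
$$A_t(\sigma,\rho)=\mathbb E_{s_A}\alpha_t(R(b,s,x)),\qquad B_t(\rho)=\mathbb E_{s_B}\beta_t(\rho+z_B(s_B)),$$
and let $\bar A_t(\rho)$ be the mean of $A_t(\sigma,\rho)$ over $\sigma$. Given $w,\sigma,\rho$, the law of $t$ is $A(\sigma,\rho)B(\rho)/k$.

*Step 3: information.* Writing $\mathbb I$ for mutual information, we claim that
$$\mathbb I(t;\sigma\mid w,\rho)=O(\eta^2),\qquad\mathbb I\big(t;\sigma\mid w,h(\sigma),\rho+z_0(\sigma)\big)=O(\eta^2).\tag{3.2}$$

Fix $b$. Then $c$ is independent of $(s,x,t)$. The function $D(J):=\mathbb I(t;s_J\mid x)$ is increasing, supermodular, and at most $\ln r$. Let $I\setminus J$ be the subset of $\Omega_A^0$ of density $q$ from Step 1. Revealing further variables independent of $\sigma$ can only increase the information about $\sigma$. So the first quantity is at most
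$$\mathbb E[D(J\cup N[\gamma])-D(J)]+\mathbb E[D(J)-D(J\setminus\gamma)].$$

To bound the first term, order the sites. By supermodularity, the increment at a site of $N[\gamma]$ is at most its increment after all earlier sites have been added. These larger increments sum to at most $\ln r$, and each occurs with probability at most $p$. The first term is therefore at most $p\ln r$.

By supermodularity again, the second term is at most
$$p\sum_{i\in I_j}\mathbb E[D(J)-D(J\setminus\{i\})]\le-p\,\frac{d}{dq}\mathbb E D(J).$$
Its average over $q\in[0,q_0]$ is at most $p\ln r/q_0$.

For the second quantity in (3.2), use $\Omega_B^0$ and $D(J):=\mathbb I(t;s_J\mid h(s),a)$. The same argument applies, since by (S2) the vector $a$ is independent of $s$ given $h(s)$.

Let $\|\cdot\|$ denote $\sum_t\mathbb E_\rho|\cdot|$. Pinsker's inequality now gives numbers $\eta_w$, of mean $O(\eta)$, such that for fixed $w$
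$$\mathbb E\|(A(\sigma,\rho)-\bar A(\rho))B(\rho)\|\le\eta_w,\qquad\mathbb E\|A(\sigma,\rho)(B(\rho)-B(\rho+\xi))\|\le\eta_w.\tag{3.3}$$
Here $\xi=z_0(\sigma)+z_0(\sigma')$, and $(\sigma,\sigma')$ is any *admissible pair*: a random pair with uniform marginals and equal shapes. For the second inequality, note that $(\sigma,\rho)$ and $(\sigma',\rho+\xi)$ give the same conditioning values in the second part of (3.2). They also satisfy
$$A(\sigma',\rho+\xi)=A(\sigma,\rho).\tag{3.4}$$

*Step 4: decomposing $u$.* We show that any fixed $u$ as in (S3) is a sum $\xi_1+\dots+\xi_K$, where $K=O(1)$ and each $\xi_l$ comes from an admissible pair.

By changing one site at a time, write $u$ as a sum of differences that alter a single site $i$ and preserve the shape. Such a difference is determined by two patterns on $N[i]\cap\gamma$. After cancelling repetitions there are $O(1)$ differences per site. Divide them into $O(1)$ groups, in each of which the sets $N[i]$ are disjoint.

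Consider one group. Let $Q=O(1)$ be a common multiple of the numbers of patterns on these sets. Independently on each set, list every pattern equally often in a random order of length $Q$. Fill the other sites uniformly. This defines uniform states $\sigma_1,\dots,\sigma_Q$ on $\gamma$. For each difference, choose one of its two patterns at random, and replace a random occurrence of it by the other. The resulting states $\sigma'_l$ are still uniform, and $\sum_l(z_0(\sigma_l)+z_0(\sigma'_l))$ is exactly the sum of the group.

*Step 5: conclusion.* Choose $\sigma$ uniformly and decompose $u=u(c,j,s)$ as in Step 4. Put $\rho_l=\rho+\xi_1+\dots+\xi_l$. Start with the pair $(A(\sigma,\rho),B(\rho))$ and replace its first entry by $\bar A(\rho_0)$. For $l=1,\dots,K$, pass through
$$(A(\sigma_l,\rho_{l-1}),B(\rho_{l-1})),\quad(A(\sigma'_l,\rho_l),B(\rho_l)),\quad(\bar A(\rho_l),B(\rho_l)).$$
End with $(A(\sigma,\rho+u),B(\rho+u))$. By (3.4) each step changes only one entry. By (3.3) it changes the product by at most $\eta_w$ in expected norm.

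Consider the least first entry seen so far, multiplied by the least second entry seen so far. In each step this number falls by at most the change in the product. Therefore
$$\mathbb E\big\|\min\{A(\sigma,\rho),A(\sigma,\rho+u)\}\cdot\min\{B(\rho),B(\rho+u)\}\big\|\ge k-O(\eta).$$

The triple $(c,s,x+u)$ is uniform. By (S3), its unnormalized weight at $t$, averaged over $s_A,s_B$, is $A_t(\sigma,\rho)B_t(\rho+u)$. It is $j$-free at $t$ whenever $A_t(\sigma,\rho+u)$ and $B_t(\rho)$ are positive. So the $j$-free weight is at least the last display. ∎

## 4. FOUR CLASSES WITHOUT COMPACT FORMULATIONS

**(4.1) THEOREM.** *There are apex graphs $G$ with $O(m^2)$ edges and $\operatorname{xc}(P(M(G)))=2^{\Omega(m)}$.*

*Proof.* Take a square grid divided into $O(m)\times O(m)$ blocks of $20\times20$ vertices, and join an apex to all its vertices. The sites are the blocks. Two are adjacent if their coordinates differ by at most two.

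Assign each grid edge to a block containing one of its ends. A value at a block is one of its edges $e_i$ together with a bit $\epsilon_i$. The shape records only $e_i$. Let $W_h$ be the set of grid vertices on no selected edge, and put
$$f_h(y):=|y\cap\delta(W_h)|-1.$$

A block has at most six vertices outside $W_h$. Its rows and columns that lie in $W_h$ form a connected set, and these sets are joined in blocks sharing a side. Let $v_i$ be the first vertex of the first such row of block $i$. Let $T(e)$ be the triangle formed by a grid edge $e$ and the apex. For an odd set $b$ of blocks define
$$z(b,s):=\sum_{i\in b}(\text{apex edge at }v_i)+\sum_i\epsilon_iT(e_i).$$
The triangles $T(e_i)$ avoid $\delta(W_h)$. So $z(b,s)$ meets this cut in $|b|$ edges. Cycles meet it evenly, so $R(b,s,x)$ is nonnegative on $Z$.

Place five groups, each of $m$ consecutive blocks in a row, at the corners of a regular pentagon with no horizontal side. Let its side be a large constant times $m$. Take $k=2$. An initial configuration $c$ has one block from each group, and $c^j$ omits those from groups $j$ and $j+1$. Let $\gamma(c,j)$ be a chain of blocks following the segment between the two omitted blocks. Let $I_j$ be the union of these chains.

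Now (S1) and (S2) hold. A block is near only $O(m)$ of the $m^2$ segments, so we may take $p=O(1/m)$.

Within $\gamma$ there is a path in $W_h$ joining the vertices $v_i$ of the omitted blocks. Let $u$ be this path closed through the apex. It is the sum of $T(e)$ over the edges of the path. Each $T(e)$ is the effect of changing one bit in a state that selects $e$. The path avoids $\delta(W_h)$, so (S3) holds.

Finally, $I_j$ and $I_{j+2}$ are far apart. In the sum in (S4), the path and all triangles therefore avoid $\delta(W_{h(s')})$. The vector $u$ cancels two of the three remaining apex edges. Thus (S4) holds, and (3.1) applies. ∎

For cuts we need a different inequality. A *network* is a digraph with three kinds of vertices:

- *sources*, which have three outgoing arcs and no others;
- *sinks*, which have only incoming arcs;
- *junctions* $v$, which have a unique incoming or a unique outgoing arc $e_v$.

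Put $n_v(x)=1-x(\delta(v))/2$ at a source. At a junction put $n_v(x)=(x(\delta(v)\setminus e_v)-x_{e_v})/2$.

**(4.2) LEMMA.** *Suppose the number of sources is odd. Let $x$ be an edge set with even degrees whose number of arcs into sinks is divisible by four. Then*
$$f(x):=\sum_vn_v(x)-1\ge0.$$
*If $x$ conserves flow at all junctions, then $f(x)+1$ is the number of unused sources.*

*Proof.* Each $n_v(x)$ is a nonnegative integer. Modulo 2 it is half the net outflow at $v$, plus one if $v$ is a source. The net outflows of sources and junctions sum to a multiple of four. So $\sum n_v(x)$ is odd. The last assertion is immediate. ∎

**(4.3) THEOREM.** *Each of $\mathcal N,\mathcal P,\mathcal F$ has members with $O(m^2)$ elements and $\operatorname{xc}(P(M))=2^{\Omega(m)}$.*

*Proof.* Take $k=2$ for $\mathcal N$ and $\mathcal P$, and $k=4$ for $\mathcal F$. Glue $2k+1$ squares cyclically, into a Möbius band for $\mathcal P$ and into a plane annulus otherwise. *Sector* $j$ consists of squares $j+1,\dots,j+k$.

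*The skeleton.* Each square contains $km+1$ *terminals*. Each terminal starts a directed line inside the square, called a *feeder*. Sector $j$ has $m+1$ *hubs*. Each hub ends $k$ directed lines inside the sector, called *collectors*, one for each square of the sector. A collector crosses all feeders of its square. Near one crossing of each such pair we add a short ramp from the feeder to the collector.

For $k=2$ the hubs lie on the common side of their two squares, and each collector stays in its own square. For $k=4$ the hubs lie on the outer boundary. The lines can be drawn in general position with a bounded number of bends. So there are $O(m^2)$ crossings. Subdivide until each arc has at most one crossing, and call the vertices *stations*. Each collector has its own last station next to its hub.

*The network.* Replace each station by three disjoint arcs, its *lanes*. Replace each skeleton arc by all nine arcs from the heads of the lanes of one station to the tails of the lanes of the next. Feed the three lanes of each terminal from a source. Replace each hub by three sinks, the $i$th receiving lane $i$ of each of the $k$ last stations. Draw this close to the skeleton, keeping the sinks on the side or boundary where the hub was. Each arc then has $O(1)$ crossings.

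Replace each crossing, say of $W\to E$ with $N\to S$, by six junctions $W,N,E,S,\mu,\nu$ with arcs
$$WS,\ NE,\ W\mu,\ N\mu,\ \mu\nu,\ \nu E,\ \nu S.$$
This gives a network $D$ without crossings and with $O(m^2)$ arcs. A single flow passes the crossing as $W\mu\nu E$ or $N\mu\nu S$. Two simultaneous flows have three realizations:
$$\{WS,NE\},\qquad\{W\mu\nu S,NE\},\qquad\{WS,N\mu\nu E\}.\tag{4.4}$$
The sum of these three equals the sum of the two single flows.

For $k=2$, let $Z$ consist of the edge sets with even degrees that use an even number of sinks. For $k=4$, require instead that at each sink all arcs or none are used. In both cases (4.2) applies to $Z$.

The polytope $\operatorname{conv}Z$ is a face of a cut polytope of the required kind.

- For $k=2$, an edge set with even degrees crosses all five sides with the same parity. In the projective plane, $Z$ is therefore the cut space of the dual of $D$.
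- In the plane with $k=2$, add to the dual an edge between the inner and outer faces of the annulus, and set its coordinate to zero.
- For $k=4$, let $z,a,b,c$ be the faces around a sink, $z$ being the outer face. Add to the dual an edge $zb$ and a path of length three from $a$ to $c$, whose middle edge crosses $zb$ at the sink. Set all new coordinates to zero.

*The scheme.* A configuration assigns to some hubs one terminal from each square of their sector, using no terminal twice. Each assigned terminal has a *wire*, running along its feeder, a ramp and a collector. Different wires share no station.

An initial configuration $c$ uses $m$ hubs in every sector. It leaves one terminal unused in each square. The configuration $c^j$ also uses the last hub of sector $j$. It has $m+1$ preimages.

There are three kinds of sites.

- A station chooses two of its lanes. The last stations at a hub share one site.
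- A skeleton arc chooses one of the two bijections between the selected lanes at its ends.
- A crossing of two network arcs chooses one of the realizations (4.4).

Let $z(b,s)$ send two units along each wire of $b$ according to these choices. Then $z(b,s)\in Z$. There is only one shape, and $f_h=f$. Two sites are adjacent if some coordinate can depend on both. Then degrees are bounded, and (S1) and (S2) hold.

Let $\gamma(c,j)$ consist of the sites on the $k$ new wires, including all their crossings, and let $I_j$ be the union of these sets. A site is near the wires of only $O(1)$ hubs of $b$, so $p=O(1/m)$. Put $u=z(c,s)+z(c^j,s)$. It depends only on the sites in $N[\gamma]$.

Changes belonging to $j$ and to $j+k$ affect coordinates in different squares. Hence the sum in (S4) is a flow with one unused source, and (S4) holds.

It remains to show that $u$ lies in the space $U$ spanned by the differences allowed in (S3). For an arc $e$ on a new wire, let $\hat e$ be its route in $D$ as a single flow. Let $y(\sigma)$ be the set of arcs used by the new wires in state $\sigma$ on $\gamma$, before crossings are replaced. By (4.4),
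$$z(c^j,\sigma)\equiv z(c,s)+\sum_{e\in y(\sigma)}\hat e\pmod U.\tag{4.5}$$

Colour the stations on the new wires alternately, starting at the hub. Sum (4.5) over nine states, one for each way of giving a pair of lanes to each colour. Every lane, source arc and sink arc is used six times. So $\sum y(\sigma)$ is an even subgraph of the copies of $K_{3,3}$ between stations, and hence a sum of 4-cycles. Each such 4-cycle is the difference of two bijections, so its image lies in $U$ by (4.5). As nine is odd, $z(c^j,s)\equiv z(c,s)\pmod U$. Thus (S3) holds, and (3.1) applies. ∎

## 5. EULERIAN SUBGRAPH POLYTOPES

We use the structure theorem for graphs excluding an apex minor, due to Dvořák and Thomas [8]; see also [15]. We state its local form, for the tangle defined by the majority of the edges.

**(5.1) THEOREM.** *For every apex graph $H$ there are $h,\theta$ with the following property. Let $G$ be connected with $n$ edges and no $H$ minor. Suppose every separation of order less than $\theta$ has a side with fewer than $n/3$ edges. Then there are a set $A$ of at most $h$ vertices, a surface of Euler genus at most $h$ with at most $h$ boundary components, and a division of $G$ into edge-disjoint pieces with fewer than $n/3$ edges each. The pieces are of two kinds.*

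(a) *Cells. A cell avoids $A$ and has at most three vertices of attachment, called nodes. The cells are represented by discs in the surface that meet only in nodes on their boundaries.*

(b) *Bags. Each boundary component carries nodes $v_1,\dots,v_l$ in order and a sequence of bags, the $i$th containing $v_i$ and $A$. The bags containing a given vertex are consecutive, and consecutive bags share at most $h$ vertices. The sequence meets other pieces only in $A\cup\{v_1,\dots,v_l\}$.*

**(5.2) THEOREM.** *If $H$ is an apex graph, the matroids $M(G)$ of graphs with no $H$ minor form a compact class.*

*Proof.* Let $\mathcal C(G)$ be the cut space. Call $\mathcal S\subseteq\mathbb F_2^E/\mathcal C(G)$ *sufficient* if it contains $0$ and the classes $[e]$ of all edges, and every cut can be split recursively into two parts, down to single edges, with the classes of all parts in $\mathcal S$.

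Given such a set, introduce variables $d(\sigma,\pi)$ for $\sigma\in\mathcal S$ and $\pi\in\mathbb F_2$. Impose $0\le x\le1$ and
$$d([e],0)\le x_e,\qquad d([e],1)\le1-x_e,\qquad d(0,1)\ge1,$$
$$d(\sigma+\sigma',\pi+\pi')\le d(\sigma,\pi)+d(\sigma',\pi')\qquad(\sigma,\sigma',\sigma+\sigma'\in\mathcal S).$$
Induction along the splitting of a cut gives its cocircuit inequalities. By [6, (3.5)], these imply $x\in P(M(G))$.

Conversely, let $x$ be a cycle. Set $d(\sigma,\pi)=0$ if $x$ meets the members of $\sigma$ with parity $\pi$, and $d(\sigma,\pi)=1$ otherwise. This solves the system. So it is enough to find a sufficient set of polynomial size.

Divide $G$ into pieces $G_i$, either by a separation of bounded order with both sides at least $n/3$, or by (5.1). Each piece has a bounded set $X_i$ of attachments. A cut of $G$ restricts to a cut of $G_i$. A class modulo $\mathcal C(G_i)$ meets at most $2^{|X_i|}$ classes modulo $\mathcal C(G)$. By (2.3), it now suffices to split every cut down to its intersections with the pieces, using polynomially many classes in all. For two pieces this is trivial, so assume (5.1).

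Build an auxiliary graph $T$ as follows. Replace each cell by a clique on its nodes, drawn along its disc. Replace each bag by a clique on private copies of its attachments, counting $v_{i+1}$ as an attachment of the $i$th bag too. Add *links* of three kinds:

- between copies of a vertex in consecutive bags;
- between each node $v_i$ and its copy in the $i$th bag;
- a bounded number that connect the copies of each vertex of $A$ in different sequences.

Finally, add dummy edges along the boundary, and dummy vertices and edges that make all faces discs of length at most three.

Let $\mathcal Q$ consist of the face boundaries, and of the cycles lying in two consecutive bags together with their two nodes. Each edge is on boundedly many members of $\mathcal Q$. These cycles span a subspace of bounded codimension in the cycle space of $T$.

Define a linear map $\psi:\mathbb F_2^{E(T)}\to\mathbb F_2^E/\mathcal C(G)$. Choose $x_i\in X_i$, and map the edge $x_ix$ of the $i$th clique to $[\delta(x)\cap E(G_i)]$. Map all other edges to zero. A cut $C$ of $G$ induces a cut $C'$ of $T$ containing no link. The part of $C'$ in the $i$th clique is mapped to $[C\cap E(G_i)]$. It follows also that $\psi$ vanishes on every cut of $T$ containing no link.

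Call the cliques and dummy edges *items*. Form a bipartite graph $\Lambda$ by joining an item to a member of $\mathcal Q$ when they share an edge of $C'$. We claim that $\Lambda$ has bounded tree-width.

Each face and each cell has zero or two edges in $C'$. Apart from pendant and isolated vertices, the part of $\Lambda$ in the surface thus consists of disjoint cycles and paths ending at the boundary. Discard these cycles and suppress the paths to edges. Then identify the boundedly many vertices belonging to each position on the boundary. We get a graph in the surface with all vertices on the boundary. Adding one vertex per boundary component gives a graph of bounded genus whose components have bounded diameter. Its tree-width is bounded [9], and the claim follows.

Items have bounded degree in $\Lambda$. So they can be split recursively in such a way that, for each resulting set, only boundedly many members of $\mathcal Q$ have neighbours both inside and outside it. Let $F$ be the part of $C'$ in such a set. Only those members of $\mathcal Q$ can meet $F$ oddly. The class of $F$ modulo $\mathcal C(T)$ is thus determined by boundedly many members of $\mathcal Q$ and boundedly many further bits. Since $F$ has no links, these data determine $\psi(F)$. Hence only polynomially many classes occur. ∎

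## 6. CUT POLYTOPES

Fix graphs $H_1,H_2,H_3$ of the kinds defining $\mathcal N,\mathcal P,\mathcal F$, respectively. In this section $G$ is connected, has $n$ vertices, and has none of them as a minor. *Bounded* means bounded in terms of these three graphs. We show that the main part of $G$ becomes planar after boundedly many vertex identifications. Identifications are used in a related structure theorem in [20].

Recall that a graph drawn in a disc is a minor of every large grid, with its boundary vertices represented in order at any prescribed, widely spaced vertices of the first row. An *arc* will mean an added edge between two such vertices. None of the following, if large enough, is a minor of $G$.

(G1) A cylindrical grid with an edge between its first and last cycles.

(G2) A grid with many nested arcs, and an edge from a vertex under all of them to a vertex outside all of them.

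(G3) A grid with many arcs side by side, and a new vertex joined to one vertex under each arc.

Indeed, (G1) and (G2) contain $H_1$, and (G3) contains $H_3$. For (G2) and (G3), cut a disc containing the exceptional edges out of the drawing.

In (G3) the new vertex can be replaced by a path crossing each arc twice, so that all crossings lie on one face. Hence $H_3$ is a minor of a shallow vortex grid in the sense of [26]. By Theorem 7 of that paper, *$G$ has a tree-decomposition in which every torso has bounded Euler genus after the deletion of boundedly many vertices*.

Until (6.7), assume that $G-S$ has a component with more than $n/2$ vertices whenever $|S|<\theta$. The constant $\theta$ is chosen last, much larger than all other bounds. We call this component *large*.

For disjoint vertex sets $A,B$, the *torso* $T(A,B)$ is the graph on $B$ in which two vertices are adjacent if $G-A$ has a path between them with no inner vertex in $B$. The pair $(A,B)$ is *central* if $A$ is bounded and $G-A-B$ has no component with more than $n/2$ vertices.

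For bounded $S\subseteq B$, the large component of $G-A-S$ then meets $B$ in one component $D(S)$ of $T(A,B)-S$. These components shrink as $S$ grows, and they define a tangle of large order. Both $(A,S\cup D(S))$ and $(A\cup S,D(S))$ are central.

A *core* of a connected torso $T=T(A,B)$ is a minimal set $B'\subseteq B$ such that $(A,B')$ is central and each component of $T-B'$ has at most two neighbours. By minimality $T(A,B')$ is 3-connected, and $T$ contains a subdivision of it. Hence
$$B'\setminus Q\subseteq D(Q)\qquad\text{for }Q\subseteq B,\ |Q|\le2.\tag{6.1}$$

**(6.2) LEMMA.** *There is a central pair $(A,B)$ such that $C:=T(A,B)$ is planar and 3-connected, and each component $K$ of $G-A-B$ has at most three neighbours in $B$. If it has three, named $u,v,w$ in any order, then for every $y\in K$ there are disjoint paths from $y$ to $u$ and from $v$ to $w$. Their inner vertices lie in components with the same three neighbours.*

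*Proof.* A central bag of the tree-decomposition gives a central pair whose torso has bounded genus. We may take it connected. Embed it in a surface of least Euler genus.

If this surface is not the sphere, then one of $H_1,H_2$, say $H$, embeds in it. Take a simple triangulation containing, as an induced subgraph, a subdivision of $H$ in which every edge is subdivided. By [21], a graph embedded with sufficiently large face-width has this triangulation as a minor. Euler's formula shows that nonadjacent vertices of the triangulation have nonadjacent branch sets.

The neighbours of a component of $G-A-B$ form a clique of the torso. So we can add to the branch set of each vertex of $H$ all components adjacent to it, and route the edges of $H$ through the other branch sets and components. This gives an $H$ minor of $G$, a contradiction.

The face-width is therefore bounded. Moving the vertices on a short noncontractible curve to $A$ lowers the genus. By repetition we reach a planar torso.

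Now take $B$ minimal. No clique $Q$ of size at most three separates the torso, since $Q\cup D(Q)$ could replace $B$. Thus the torso has no $K_4$, and its triangles bound faces. Consequently the large component of $G-A$ is a union of edge-disjoint *cells* with the following properties: cells meet only in $B$, each has at most three vertices in $B$, and the incidence graph between cells and $B$ is planar.

Enlarge $B$ as far as possible subject to the existence of such cells. Let $y\notin B$ lie in a cell. That cell has three vertices $u,v,w$ in $B$, for otherwise $y$ could be added. Suppose it has no disjoint paths from $y$ to $u$ and from $v$ to $w$. The two paths theorem [22] then divides it into cells in a disc, with $y,v,u,w$ on the boundary in this order. This again enlarges $B$, a contradiction.

The torso is still planar. Replace $B$ by a core. Any component that changes has at most two neighbours in the core. ∎

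Fix $A$ and a plane drawing of $C$. From now on $D(S)$ refers to $C$. Let $G_0$ be the large component of $G-A$. The components of $G-V(G_0)$ are called *apices*; there are at most $|A|$ of them. A vertex of $C$ is a *root* of an apex $Z$ if it is joined to $Z$ by a path whose interior lies in $G_0-V(C)$.

**(6.3) LEMMA.** *Let $\Sigma$ be a triangle-free subgraph of $C$. Take some roots of $Z$ that are pairwise nonadjacent in $C$ and have degree one in $\Sigma$. Identifying these roots in $\Sigma$ gives a minor of $G$.*

*Proof.* Group the components of $G_0-V(C)$ by their neighbourhoods. A group has to supply a star of at most two edges of $\Sigma$, and the connection of at most one root $u$ to $Z$.

If no connection is needed, contract one component into the centre of the star. If $u$ has its edge $uv$ in this neighbourhood, the star is centred at $v$. Contract a component adjacent to $Z$ into $v$; this supplies the edge from $v$ to the identified vertex. In the remaining case the only possible edge is $vw$, and the two paths of (6.2) apply. ∎

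Two vertices are *cofacial* if they lie on a common face. Say that $r$ is *close* to $X$ if it is cofacial with a vertex of $X$, or if, for some $Q$ with $|Q|\le2$, it lies in a component of $C-X-Q$ other than $D(X\cup Q)$.

**(6.4) LEMMA.** *For each apex there is a bounded set $X$ to which all its roots are close.*

*Proof.* Let $\kappa(Y)$ be the least size of a set $S$ with $Y\cap D(S)=\emptyset$. In the range used here this is the rank function of the tangle matroid [23]. We first prove a claim by the branching argument used for important separators [18].

*Given $Y$ and $c$, there is a set $X$, of size bounded in terms of $\kappa(Y)$ and $c$, with the following property. Every $Y'$ with $\kappa(Y\cup Y')\le\kappa(Y)+c$ avoids $D(X\cup Q)$ for some $Q$ with $|Q|\le c$.*

Choose $S$ attaining $\kappa(Y)$ with $D(S)$ minimal, and put $\bar Y=V(C)\setminus D(S)$. This is the closure of $Y$. Given $Y'$, there is thus a set $S'$ of size at most $\kappa(Y)+c$ such that $D(S')$ avoids $\bar Y\cup Y'$. If $S\subseteq S'$, take $Q=S'\setminus S$. Otherwise choose $x\in S\setminus S'$. Then $D(S')$ also avoids $\bar Y\cup N(x)$, whose rank exceeds $\kappa(Y)$. Induction on $c$ applies to this set. Let $X$ be the union of $S$ and the sets so obtained for $x\in S$. This proves the claim.

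Suppose the lemma is false. We choose successively roots $r_i$, each with two neighbours, so that the set $Y$ of all chosen vertices is independent. At each stage take $X$ from the claim with $c=2$. Add the earlier roots, and all vertices cofacial with three of them. The roots will be pairwise noncofacial, so planarity allows at most two such vertices per triple.

Take a root $r$ that is not close to $X$. Then $r$ is outside the closure of $Y$, and $\kappa(Y\cup N[r])\ge\kappa(Y)+3$. So $r$ and two of its neighbours extend $Y$. We continue for as many steps as needed. No vertex is cofacial with four chosen roots.

By [19], an independent set of a tangle of sufficiently large order can be represented in distinct branch sets on one side of a large grid minor. Use the outer part of this grid to extend paths. We obtain a minimal model $\Gamma$ of a large grid and disjoint *tripods*. The $i$th tripod consists of three paths from $r_i$ to widely spaced vertices of the first row of $\Gamma$. No vertex of $\Gamma$ is cofacial with a chosen root.

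By planarity any two tripods are nested or side by side. By Ramsey's theorem we may assume that all pairs are of the same kind. If they are nested, keep one leg of the innermost and of the outermost tripod, and use the others as arcs. Then (6.3) gives (G2).

So they are side by side. Let $O_i$ be the cycle bounding the union of the faces at $r_i$. Consider the pairs $i,j$ for which $O_i$ meets tripod $j$. They form a planar graph: join each $r_i$ to all of $O_i$ and contract the tripods. The pairs for which $O_i$ meets $O_j$ also form a planar graph, since each vertex lies on at most three of these cycles. We can thus keep a constant fraction of the indices with no such pair.

The cycle $O_i$ separates $r_i$ from $\Gamma$. It therefore contains a path from the first leg to the third that avoids the middle leg. Use this path and the ends of those two legs as an arc, and keep the middle leg. Now (6.3) gives (G3), a contradiction. ∎

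**(6.5) LEMMA.** *For two roots $r,r'$ of the same apex, there is a bounded set $S$ such that $r,r'$ lie inside the same face of $D(S)$.*

*Proof.* Let $O_1,\dots,O_l$ be a largest family of disjoint cycles avoiding and separating $r$ and $r'$, ordered from $r$. Fix a large constant $s$. Call $O_i$ *light* if it avoids $D(S_i)$ for some $S_i$ with $|S_i|<s$.

Let $i$ be the last light index with $D(S_i)$ on the side of $r'$. Let $j$ be the first with $D(S_j)$ on the side of $r$. If there is no such index, use $i=0$ or $j=l+1$ and the empty set. Put $S=S_i\cup S_j\cup\{r,r'\}$. Then $D(S)$ lies between $O_i$ and $O_j$, and none of the cycles between them is light.

Suppose there are at least $s$ of these cycles. By Menger's theorem the first and last are joined by $s$ disjoint paths. As is well known, such cycles and paths give a cylindrical grid minor separating $r$ from $r'$: choose them with the fewest edges in their union. Join $r$ and $r'$ to its extreme cycles. Then (6.3) gives (G1).

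So $D(S)$ has fewer than $s$ disjoint cycles separating $r$ from $r'$. By planar duality, some curve from $r$ to $r'$ meets $D(S)$ only in fewer than $s$ vertices. Add these to $S$. ∎

**(6.6) LEMMA.** *There are a central pair $(\emptyset,B^*)$ and a partition of a bounded subset of $B^*$ such that identifying each class turns $T(\emptyset,B^*)$ into a planar graph $T'$. Moreover, each component $K$ of $G-B^*$ has at most three neighbours in $T'$, and $G-K$ is connected.*

*Proof.* Apply (6.4) to each apex $Z$, obtaining $X_Z$. Each root $r$ of $Z$ has a witness in $X_Z$. This is a vertex cofacial with $r$, or a neighbour of the component occurring in the definition of closeness. Such a neighbour exists since $C$ is 3-connected.

Let $X$ contain all the sets $X_Z$. For each $Z$ and each witness, add one root with that witness, together with its set $Q$. Then add the sets given by (6.5) for pairs of these roots. Now all witnesses for $Z$ lie in one face $F_Z$ of $D:=D(X)$. This remains true when $X$ grows.

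In each face of $D$ containing a vertex of $X$, place a *hub* joined to the whole boundary. Call the resulting plane graph $C'$. Represent each vertex of $C-D$ by the hub of its face, and each apex $Z$ by the hub of $F_Z$. Let $B'$ be a core of $D$.

Suppose a path of $C'$ joins two hubs, passes no other hub, and has at most one vertex in $B'$. Add to $X$ that vertex and the neighbours of the at most two components of $D-B'$ met by the path. The two faces merge, and no new hub appears. After boundedly many repetitions we may therefore assume:

(i) Every path between distinct hubs has at least two vertices in $B'$.

We also have:

(ii) The representative of a root $r$ of $Z$ is joined to the hub of $F_Z$ by a path with no vertex in $B'$, except possibly $r$.

This is clear if $r$ is cofacial with its witness. Otherwise follow the component in the definition of closeness, which avoids $B'$ by (6.1).

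Put $B^*=A\cup X\cup B'$, and partition $A\cup X$ according to hubs. Consider a path of $G$ with its ends in $B^*$ and its interior outside $B^*$. By (ii) it gives a walk in $C'$ with no inner vertex in $B'$. Here, if it passes directly from one apex to another, the two have a common root, and so the same hub by (i). If both ends are in $B'$, the walk stays in $D$. Otherwise, by (i), it meets only the hub of its end.

Thus $T'$ is a subgraph of the torso of $C'$ on $B'$ and the hubs. Each component omitted from this torso has at most two neighbours in $B'$ and one hub as a neighbour. So the torso is planar.

Finally, shrink $B^*$ to a minimal set for which centrality and planarity hold. No clique of size at most three separates $T'$, since we could keep only that clique and the side meeting the large component. Hence $T'$ has no $K_4$, and each $K$ has at most three neighbours in it. If $G-K$ were disconnected, we could keep only the part of $B^*$ in the component that contains the large component of $G-N(K)$. This too contradicts minimality. ∎

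**(6.7) THEOREM.** *The graphs with no minor $H_1$, $H_2$ or $H_3$ have cut polytopes of polynomial extension complexity.*

*Proof.* We may assume that $G$ is connected. Given a partition of a bounded vertex set, fix the relative sides of the vertices within each class. The corresponding cuts form a switching of the cuts of the graph with the classes identified. By [4], such identifications cost only a bounded factor.

Suppose first that the assumption on $\theta$ holds. Identify the classes of (6.6), and apply (2.2) to $P'=\mathrm{CUT}(T')$. This polytope has polynomial extension complexity [5]. The neighbours of each component $K$ form a clique of size at most three, so the indicators of their cut patterns are affine. Given the pattern, the polytope for $K$ is a switching of $\mathrm{CUT}(G/(G-K))$. This graph is a minor of $G$ with at most $n/2+1$ vertices. We obtain (2.3).

Otherwise some $S$ with $|S|<\theta$ leaves only components $K$ with at most $n/2$ vertices. Call two vertices of $S$ equivalent if, for every $K$, they lie in the same component of $G-K$. Adjacent vertices of $S$ are equivalent. Two classes adjacent to $K$ that lie in one component of $G-K$ coincide, since $K$ connects them in every other $G-K'$.

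The incidence graph of classes and components is therefore a tree. After the classes are identified, $G$ is a 1-sum of graphs $G_K$, where $G_K$ arises by contracting each component of $G-K$. Its cut polytope is the product of theirs, and $G_K$ has at most $|K|+\theta$ vertices. Again (2.3) holds. ∎

## 7. THE DICHOTOMY AND SOME CONSEQUENCES

*Proof of* (1.1). Part (a) follows from (2.4), (5.2) and (6.7). Part (b) follows from (4.1) and (4.3).

In (c), the graphs underlying the graphic and cographic members exclude a fixed minor. So they have balanced separations of order $O(\sqrt n)$ [2]. The first recursion in the proof of (2.4) gives size $2^{O(\sqrt n)}$ for these members. The second recursion extends this bound to $\mathcal M$. ∎

*Proof of* (1.2). Adding a row increases the branch-width by at most one, so (2.4) gives the first assertion. A minor-closed class of binary matroids of unbounded branch-width contains $M(G)$ for every planar graph $G$ [12]. The space $Z$ used for $\mathcal N$ in (4.3) is the cycle space of a planar graph with one further congruence. ∎

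Theorem (1.1) gives in particular

**(7.1) COROLLARY.** *The $T$-join polytopes of the graphs with no $H$ minor have polynomial extension complexity if and only if $H$ is an apex graph. Their cut polytopes have polynomial extension complexity if and only if $H$ is a minor of a graph of each of the three kinds defining $\mathcal N,\mathcal P,\mathcal F$.*

Finally, let us return to the symmetry of $P(M)$. By [6, (3.2)], the cone at one vertex determines the whole polytope. For a graphic matroid this cone has a compact formulation, because its inequalities are maximum flow conditions. Theorem (4.1) shows that compactness does not pass from the cone to the polytope, even for apex graphs.

We have not characterized the compact classes among the minor-closed classes of binary matroids that are not decomposable. Our lower bounds concern linear formulations only.
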